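\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{{\cal X}}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\St{\mathcal S}
\def\F{\mathcal F}
\def\E{{\bf E}}
\def\one{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Bayesian prediction without time averaging\\ for arbitrary classes of stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence over a finite alphabet is generated by an unknown member of a given class $\C$ of processes, and the distribution of each new symbol has to be forecast from the preceding ones. It is known that if the time-averaged Kullback-Leibler error can be made to vanish on $\C$, then a countable mixture of elements of $\C$ achieves this. We show that for stationary processes the time average can be dropped: every class of stationary processes carries a countably supported prior whose expected error at step $n$ tends to zero for every member of the class. We also determine how much has to be given up in the rate. A rate $\epsilon_n$ attained by some predictor can always be matched by a single prior up to $O(g(\epsilon_n))$, for a non-decreasing $g$, if and only if $\int_0^1dt/g(t)<\infty$. In particular, a logarithmic factor may be lost by every prior. Finally, almost sure convergence, in the sense of Cover's problem, is attained by some prior on every $F_\sigma$ class, but not on every $G_\delta$ class.
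\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite set $\X$ are revealed one at a time, and after each of them a forecaster announces a probability distribution for the next. The law $\mu$ of the sequence is unknown, except that it belongs to a class $\C$. A Bayesian forecaster puts a prior on $\C$ and announces the conditional probabilities of the resulting mixture. Is anything lost by restricting attention to such forecasters?

D.~Ryabko \cite{R09} proved that nothing is lost if the goal is to make the expected Kullback-Leibler (KL) error vanish \emph{on average over time}. He asked whether this remains so without time averaging, or with probability~1 in place of expectation. In this work we treat these questions for all classes of stationary processes. Without time averaging the answer is positive, and nothing needs to be assumed about the class, not even measurability. For rates of convergence and for almost sure convergence something can be lost, and we give sharp statements of what it is.

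The {\bf motivation} for removing the average is that it says nothing about any particular forecast. A predictor whose average error vanishes may make an error of fixed size at infinitely many sample sizes, and we shall see that Bayesian mixtures of stationary processes can do just that. The usual remedy is to average the forecasts made from samples of different lengths. The result is no longer the Bayesian predictor of the prior one started with, and the remedy does not tell us whether the fault lay with that prior or with Bayesian updating. Our first theorem places it with the prior: an arbitrarily small addition to any prior removes the fault.

{\bf Prior work.}
B.~Ryabko \cite{BR88} constructed a measure that predicts all stationary processes in expected average KL divergence. The theorem of \cite{R09} on arbitrary classes was developed in \cite{R10} and strengthened in \cite{R19}, where a countable mixture is shown to match the cumulative loss of any predictor up to $O(\log n)$; see the book \cite{R20}. These proofs bound from below the probability that the mixture gives to the observed sequence. This controls the sum of the errors but not the individual terms. Results of another kind, such as \cite{AS14}, hold for almost every process with respect to the prior, and so leave open what happens for a given one.

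For predictors that need not be Bayesian, much more is known. Morvai, Yakowitz and Algoet \cite{MYA97} obtain from a universal code a predictor whose expected KL error at step $n$ vanishes for every stationary process. Han, Jiang and Wu \cite{HJW24} use averaging over sample lengths to find the minimax error at step $n$ for hidden Markov and renewal processes. Almost sure convergence was the subject of two problems of Cover \cite{C75}. If the sample grows into the future, no predictor converges almost surely for all stationary ergodic processes \cite{B76,BR88}. If it grows into the past, such predictors exist \cite{O78,MYG96}.

{\bf The results.}
Theorem~\ref{th:1} shows that every class of stationary processes has a countable mixture that predicts each of its members without time averaging. Theorem~\ref{th:2} concerns rates. If some predictor has risk $O(\epsilon_n)$, then one prior, the same for all $n$, has risk $O(g(\epsilon_n))$ provided $\int_0^1dt/g(t)<\infty$, and this condition cannot be weakened. Theorem~\ref{th:3} shows that Cover's problem with a growing past has a Bayesian solution on every $F_\sigma$ class, and has none on a certain $G_\delta$ class.

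The proofs do not use the covering argument of \cite{R09}. By stationarity, the forecasts of a mixture at different sample sizes can be viewed as forecasts of one symbol from longer and longer pasts. They then form a martingale, so that their errors obey a maximal inequality on average over the prior. A fixed-point argument turns this average statement into one about every member of the class. This use of fixed points goes back to Levin's neutral measure \cite{L76}. The additional difficulty here is that the class need not be closed and need not admit any rate of convergence, while the prior has to remain on the class.

\section{Preliminaries}
Logarithms are natural, $x_{i..j}$ stands for $x_i,\dots,x_j$, and $D(p\|q):=\sum_{a\in\X}p(a)\log\frac{p(a)}{q(a)}$. Let $\St$ be the set of stationary measures on $\X^\infty$, not necessarily ergodic. With the topology of convergence of the probabilities of all words it is compact and metrizable. We extend each $\mu\in\St$ to two-sided sequences and let $\F_n$, $0\le n\le\infty$, be the sigma-field generated by $x_{-n..-1}$. Classes $\C\subset\St$ are assumed non-empty.

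A {\em predictor} $\rho$ assigns to each word $u$ a distribution $\rho(\cdot|u)$ on $\X$. A measure $\rho$ defines a predictor by $\rho(a|u):=\rho(ua)/\rho(u)$. If it gives probability zero to the observed word, it is considered to have failed, and its loss is infinite. We write
$$
p_n^\rho:=\rho(\cdot|x_{-n..-1}).
$$
For $\mu\in\St$ we have $p_n^\mu(a)=\mu(x_0=a|\F_n)$, and this formula also defines $p^\mu_\infty$.

The expected KL error of the forecast made after $n$ observations is, by stationarity,
$$
\delta_n(\mu,\rho):=\E_\mu D(p_n^\mu\|p_n^\rho).
$$
The criterion used in \cite{R09} is $d_n/n\to0$, where $d_n:=\delta_0+\dots+\delta_{n-1}$.
\begin{definition}
A predictor $\rho$ predicts $\mu$ without time averaging if $\delta_n(\mu,\rho)\to0$.
\end{definition}
For a measure $\rho$, the chain rule then shows that the expected KL error in forecasting any fixed number of next symbols vanishes too. Our upper bounds are for the larger quantity
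$$
r_n(\mu,\rho):=\E_\mu D(p_\infty^\mu\|p_n^\rho)=-\E_\mu\log\rho(x_{n+1}|x_{1..n})-h(\mu)\ \ge\ \delta_n(\mu,\rho),
$$
where $h(\mu)$ is the entropy rate. We call $r_n$ the {\em risk}. Our lower bound is for $\delta_n$.
\begin{definition}
A predictor $\rho$ solves Cover's problem for $\C$ if $p_n^\rho\to p_\infty^\mu$ $\mu$-a.s.\ for every $\mu\in\C$.
\end{definition}

We recall the averaging device mentioned above (see \cite{MYA97,HJW24}). Given a measure $\rho$, define $\bar\rho$ by $p_n^{\bar\rho}:=\frac1{n+1}\sum_{m=0}^np_m^\rho$. By convexity,
\begin{equation}\label{eq:avg}
r_n(\mu,\bar\rho)\le\frac{-\E_\mu\log\rho(x_{1..n+1})}{n+1}-h(\mu)=\frac{d_{n+1}(\mu,\rho)+\iota_{n+1}(\mu)}{n+1}.
\end{equation}
Here $\iota_n(\mu):=-\E_\mu\log\mu(x_{1..n})-nh(\mu)=o(n)$ is the mutual information between a block of length $n$ and the past. The measure of \cite{BR88} has $d_n=o(n)$ for every $\mu\in\St$. Applying~(\ref{eq:avg}) to its equal mixture with the uniform i.i.d.\ measure, we get a predictor $\rho^*$ such that
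\begin{equation}\label{eq:ref}
r_n(\mu,\rho^*)\le\log(2|\X|)\quad\text{and}\quad r_n(\mu,\rho^*)\to0\qquad\text{for all }\mu\in\St.
\end{equation}

A {\em prior} is a finite non-zero Borel measure $\pi$ on $\St$; it is convenient not to normalize it. Its Bayesian predictor is the stationary measure $\nu_\pi:=\int\mu\,d\pi(\mu)/\pi(\St)$. A prior is {\em on $\C$} if it is concentrated on a Borel subset of $\C$, and {\em discrete} if it is concentrated on a countable set. The unit mass at $\mu$ is denoted by $[\mu]$.

Call a word {\em admissible} if it has positive probability under some $\mu\in\C$. A {\em regularizer} (cf.~\cite{R09}) is a discrete prior $\gamma$ such that $\nu_\gamma(u)>0$ for all admissible $u$. To get a regularizer on $\C$, choose a measure in $\C$ for each admissible word and give these measures any positive summable weights.

Our examples are built from three kinds of stationary binary processes.
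\begin{itemize}
\item $\beta$ is fair coin tossing.
\item $\tau_N$ is the law of $N$ fair coin tosses repeated periodically. A word of length $n$ has $\tau_N$-probability $2^{-\min\{n,N\}}$ if it has period $N$ (no restriction when $n\le N$), and zero otherwise.
\item $\lambda_\alpha$, $\alpha\in[0,1]$, is the law of $s_t=\lfloor(t+1)\alpha+\omega\rfloor-\lfloor t\alpha+\omega\rfloor$, with $\omega$ uniform on $[0,1)$. It depends continuously on $\alpha$. Under $\lambda_{1/k}$ a one occurs exactly every $k$ steps.
\end{itemize}
For instance, $\nu:=\sum_{j\ge1}2^{-j}\tau_{2^j}$ gives every word of length $n$ probability at least $2^{-n}/n$, so that $d_n(\beta,\nu)\le\log n$. Yet after any word of length $n=2^j$, $j\ge2$, that does not have period $n/2$, it gives probability $3/4$ to the repetition of the first symbol. So $\nu$ predicts $\beta$ on average, but $\delta_n(\beta,\nu)\not\to0$.

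\section{Main results}

\begin{theorem}\label{th:1}
Let $\C$ be any set of stationary measures on $\X^\infty$. There are $\mu_k\in\C$ and positive weights $w_k$, $k\in\N$, summing to 1, such that $\nu:=\sum_kw_k\mu_k$ satisfies
$$
r_n(\mu,\nu)\to0\quad\text{for every }\mu\in\C.
$$
In particular, $\nu$ predicts every $\mu\in\C$ without time averaging.

Moreover, for every probability prior $\pi_0$ on $\C$ and every $\epsilon>0$ there is a discrete prior $\pi_1$ on $\C$, of mass at most $\epsilon$, such that $\nu_{\pi_0+\pi_1}$ has the same property.
\end{theorem}

The proof goes as follows. Time is divided into blocks. Each block has an adversary, who controls a small part of the prior and places it on the measures that the resulting Bayesian predictor handles worst during that block. At a fixed point, the worst-case loss in a block, multiplied by the mass of its adversary, is at most the prior average of the loss. A maximal inequality bounds this average, however long the block is. We then have to divide by a small mass, while the average may decrease arbitrarily slowly. To get around this, each adversary is given a budget instead of a fixed mass, and pays for a measure according to the errors that $\rho^*$ makes on it.

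The maximal inequality and the fixed point are also used for Theorem~\ref{th:2}, so we state them separately. The first is proved by Doob's stopping argument, applied to the representation of a scoring rule as a mixture of threshold losses \cite{S89}; for related inequalities see \cite{H08}.

\begin{lemma}\label{l:max}
For every discrete prior $\pi$, every predictor $\rho$ and every $N\ge0$,
$$
\int\E_\mu\sup_{n\ge N}D(p_\infty^\mu\|p_n^{\nu_\pi})\,d\pi(\mu)\le2\int r_N(\mu,\rho)\,d\pi(\mu).
$$
\end{lemma}
\begin{proof}
Normalize $\pi$ and write $\nu=\nu_\pi$. Draw $\mu$ from $\pi$ and then a two-sided sequence from $\mu$, and let $\E$ be the joint expectation. Fix $a\in\X$ and put $P:=p_\infty^\mu(a)$, $Q_n:=p_n^\nu(a)$. Since $\nu$ is stationary, $Q_n=\E(P|\F_n)$.

For $p,q\in[0,1]$, direct integration gives
\begin{equation}\label{eq:rep}
p\log\frac pq-p+q=\int_0^1\psi_t(p,q)\frac{dt}t,
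\end{equation}
where $\psi_t(p,q):=(t-p)^+\one\{q>t\}+(p-t)^+\one\{q\le t\}$. Fix $t$. Let $A$ be the event that $Q_n>t$ for some $n\ge N$, and $B$ the event that $Q_n\le t$ for some $n\ge N$. Then
$$
\sup_{n\ge N}\psi_t(P,Q_n)\le(t-P)^+\one_A+(P-t)^+\one_B .
$$
Split $A':=A\cap\{Q_N\le t\}$ according to the first $n>N$ with $Q_n>t$. Each piece belongs to the corresponding $\F_n$, so $\E(P-t)\one_{A'}\ge0$. Hence
$$
\E(t-P)^+\one_{A'}\le\E(P-t)^+\one_{A'}\le\E(P-t)^+\one\{Q_N\le t\},
$$
and therefore $\E(t-P)^+\one_A\le\E\psi_t(P,Q_N)$. The symmetric argument gives $\E(P-t)^+\one_B\le\E\psi_t(P,Q_N)$. Integrating as in~(\ref{eq:rep}) and summing over $a$, we obtain
$$
\E\sup_{n\ge N}D(p_\infty^\mu\|p_n^\nu)\le2\,\E D(p_\infty^\mu\|p_N^\nu).
$$
It remains to note that $\E D(p_\infty^\mu\|p_N^\rho)=\E D(p_\infty^\mu\|p_N^\nu)+\E D(p_N^\nu\|p_N^\rho)$.
\end{proof}

Fix a regularizer $\gamma$, and let $\Pi$ be the set of priors obtained by adding to $\gamma$ a discrete measure on $\C$ of mass at most 1. For a non-empty finite set $I$ of times put
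$$
L_I(\mu,\pi):=\E_\mu\max_{n\in I}D(p_\infty^\mu\|p_n^{\nu_\pi}).
$$
Given a function $m:\C\to[0,1]$ and $\eta>0$, call a non-empty finite set $F\subset\C$ an {\em $(I,m,\eta)$-net} if
$$
\sup_{\mu\in\C}m(\mu)L_I(\mu,\pi)\le\max_{\mu\in F}m(\mu)L_I(\mu,\pi)+\eta\qquad\text{for all }\pi\in\Pi.
$$

\begin{lemma}\label{l:fix}
(a) An $(I,m,\eta)$-net always exists.

(b) Let $F_j$ be $(I_j,m_j,\eta_j)$-nets, where $j$ ranges over a countable set and $\sum_j\sup_\C m_j\le1$. There are probability vectors $\sigma_j$ on $F_j$ such that the prior
\begin{equation}\label{eq:pi}
\pi=\gamma+\sum_j\sum_{\mu\in F_j}\sigma_j(\mu)m_j(\mu)[\mu]
\end{equation}
satisfies, for every $j$, every $\mu\in\C$ and every predictor $\rho$,
\begin{equation}\label{eq:key}
m_j(\mu)L_{I_j}(\mu,\pi)\le2\int r_{\min I_j}(\mu',\rho)\,d\pi(\mu')+\eta_j.
\end{equation}
\end{lemma}
\begin{proof}
(a) Let $U$ be the finite set of admissible words $ua$ such that the length of $u$ is in $I$. For $\pi\in\Pi$ and $ua\in U$ we have
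$$
\nu_\pi(a|u)\ge\nu_\pi(ua)\ge\frac{\gamma(\St)}{\gamma(\St)+1}\,\nu_\gamma(ua)>0.
$$
So the vector $z(\pi):=(-\log\nu_\pi(a|u))_{ua\in U}$ lies in a cube $[0,z_0]^U$ that does not depend on $\pi$. For $\mu\in\C$ we can write $L_I(\mu,\pi)=G_\mu(z(\pi))$, where
$$
G_\mu(z):=\E_\mu\max_{n\in I}\sum_{a:\,p_\infty^\mu(a)>0}p_\infty^\mu(a)\big(\log p_\infty^\mu(a)+z_{x_{-n..-1}a}\big);
$$
almost surely only admissible words appear in this sum. On the cube, the functions $m(\mu)G_\mu$ are bounded in absolute value by $z_0+\log|\X|$ and are 1-Lipschitz in the maximum norm. By the Arzel\`a-Ascoli theorem, finitely many of them approximate all the others uniformly within $\eta$. The corresponding measures form a net.

(b) The set $\Sigma$ of all sequences $\sigma=(\sigma_j)$ is a product of simplices, and so is convex and compact in the product topology. Let $\pi_\sigma\in\Pi$ be given by~(\ref{eq:pi}). For every word $u$, the integral $\int\mu(u)\,d\pi_\sigma(\mu)$ is a uniformly convergent series of continuous functions of $\sigma$. By the proof of (a), it follows that each
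$$
v_j(\mu,\sigma):=m_j(\mu)L_{I_j}(\mu,\pi_\sigma)
$$
is continuous in $\sigma$. Map $\sigma$ to the set of all $\sigma'\in\Sigma$ such that each $\sigma_j'$ is concentrated on the maximizers of $v_j(\cdot,\sigma)$ over $F_j$. This map has non-empty convex values and a closed graph. On a compact convex subset of a locally convex space, every such map has a fixed point \cite{F52,G52}. At a fixed point $\sigma$,
$$
\max_{\mu\in F_j}v_j(\mu,\sigma)=\sum_{\mu\in F_j}\sigma_j(\mu)m_j(\mu)L_{I_j}(\mu,\pi_\sigma)\le\int L_{I_j}(\mu,\pi_\sigma)\,d\pi_\sigma(\mu).
$$
Lemma~\ref{l:max} and the definition of a net now give~(\ref{eq:key}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $\gamma$ be any regularizer, and write $e_n(\mu):=r_n(\mu,\rho^*)$.

\smallskip\noindent{\em Step 1: blocks and prices.}
We construct times $N_1<N_2<\dots$ and finite sets $F_j\subset\C$. In terms of these times, the $j$th block, the price of a measure, and the mass of it that the budget $4^{-j}$ buys are
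$$
I_j:=\{N_j,\dots,N_{j+1}-1\},\quad c_j(\mu):=2^{-j}+\sum_{i=1}^{j+1}2^{i-j}e_{N_i}(\mu),\quad m_j(\mu):=\frac{4^{-j}}{c_j(\mu)}.
$$
They depend only on $N_1,\dots,N_{j+1}$, and they satisfy
\begin{equation}\label{eq:m}
m_j(\mu)\le2^{-j},\qquad m_j(\mu)e_{N_i}(\mu)\le2^{-i-j}\quad\text{for }i\le j+1.
\end{equation}
Suppose that $N_1,\dots,N_{i-1}$ and $F_1,\dots,F_{i-2}$ have been chosen. By~(\ref{eq:ref}) and dominated convergence, we can take $N_i$, larger than the previous times, such that
\begin{equation}\label{eq:N}
\int e_{N_i}\,d\gamma\le4^{-i},\qquad e_{N_i}(\mu)\le4^{-i}\quad\text{for all }\mu\in F_1\cup\dots\cup F_{i-2}.
\end{equation}
If $i\ge2$, this determines $I_{i-1}$ and $m_{i-1}$, and we let $F_{i-1}$ be an $(I_{i-1},m_{i-1},4^{-(i-1)})$-net.

\smallskip\noindent{\em Step 2: the prior and its average error.}
Let $\pi$ be the prior given by Lemma~\ref{l:fix}(b), and consider the integral of $e_{N_i}$ with respect to the terms of~(\ref{eq:pi}). By~(\ref{eq:N}), $\gamma$ contributes at most $4^{-i}$. So do the terms with $j\le i-2$ taken together, since their total mass is at most 1. By~(\ref{eq:m}), the remaining terms contribute at most $\sum_{j\ge i-1}2^{-i-j}=4\cdot4^{-i}$. Thus
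\begin{equation}\label{eq:six}
\int e_{N_i}\,d\pi\le6\cdot4^{-i}.
\end{equation}

\smallskip\noindent{\em Step 3: the error for each $\mu\in\C$.}
From~(\ref{eq:key}) and~(\ref{eq:six}) we get $m_i(\mu)L_{I_i}(\mu,\pi)\le13\cdot4^{-i}$, that is,
$$
\max_{n\in I_i}r_n(\mu,\nu_\pi)\le L_{I_i}(\mu,\pi)\le13\,c_i(\mu).
$$
By~(\ref{eq:ref}) and dominated convergence,
$$
c_i(\mu)=2^{-i}+\sum_{l=-1}^{i-1}2^{-l}e_{N_{i-l}}(\mu)\to0 .
$$
The blocks cover all $n\ge N_1$, so $r_n(\mu,\nu_\pi)\to0$.

\smallskip\noindent{\em Step 4: the choice of $\gamma$.}
Let $\gamma_0$ be a regularizer on $\C$ of mass 1. Taking $\gamma=\gamma_0$ proves the first statement. For the second, take $\gamma=\gamma_0+(2/\epsilon)[\nu_{\pi_0}]$ and put $\pi_1:=(\epsilon/2)(\gamma_0+\pi-\gamma)$. This is a discrete prior on $\C$ of mass at most $\epsilon$, and $\nu_{\pi_0+\pi_1}=\nu_\pi$.
\end{proof}

We turn to the speed of convergence. By a {\em rate} we mean a non-increasing sequence $\epsilon_n\in(0,1]$, $n\ge0$, that tends to zero.

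\begin{theorem}\label{th:2}
Let $g:(0,1]\to(0,\infty)$ be non-decreasing, and let $K_g:=\int_0^1dt/g(t)$.

(i) Suppose that $K_g<\infty$. Let $\C\subset\St$, let $\epsilon_n$ be a rate, and let $A:\C\to[1,\infty)$ be any function. If some predictor $\rho$ satisfies $r_n(\mu,\rho)\le A(\mu)\epsilon_n$ for all $\mu\in\C$ and all $n$, then there is a discrete prior $\pi$ on $\C$ such that
$$
r_n(\mu,\nu_\pi)\le18K_g\,A(\mu)\,g(\epsilon_n)\qquad\text{for all $\mu\in\C$ and all $n$.}
$$

(ii) Suppose that $K_g=\infty$. Over an alphabet of four letters there are a countable class $\C\subset\St$, a rate $\epsilon_n$ and a predictor $\rho$ such that $\sup_{\mu\in\C}r_n(\mu,\rho)\le7\epsilon_n$ for all $n$, while every prior $\pi$ on $\C$ has
$$
\limsup_{n\to\infty}\ \sup_{\mu\in\C}\frac{\delta_n(\mu,\nu_\pi)}{g(\epsilon_n)}=\infty.
$$
\end{theorem}

Thus the factor $\log\frac1{\epsilon_n}\big(\log\log\frac1{\epsilon_n}\big)^2$ always suffices, and the factor $\log\frac1{\epsilon_n}\log\log\frac1{\epsilon_n}$ does not. Since the minimax risk is non-increasing in $n$, it can be used as the rate whenever it is positive and tends to zero.

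As an illustration, for stationary renewal processes the numerator on the right of~(\ref{eq:avg}) can be made $O(\sqrt n)$ uniformly over the class. For stationary hidden Markov processes with a fixed number of states it can be made $O(\log n)$; see \cite{CS96} and \cite[Section~3]{HJW24}. So a single countable mixture of renewal processes has worst-case risk $O(n^{-1/2}\log^2n)$, where the optimal order is $n^{-1/2}$ \cite{HJW24}. Likewise, a single countable mixture of hidden Markov processes has worst-case risk $O(n^{-1}\log^3n)$.

For the upper bound we use one block for each halving of $\epsilon_n$. The integral test is then the condition that the masses of the adversaries be summable. For the lower bound we build a class in which each halving does require its own portion of the prior.

\begin{proof}
{\em Step 1: the upper bound.}
For $j\ge1$ let $I_j:=\{n:2^{-j}<\epsilon_n\le2^{1-j}\}$. These sets are finite, and we ignore the empty ones. Put
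$$
a_j:=\frac{2^{-j}}{g(2^{-j})},\qquad S:=\sum_{j\ge1}a_j,\qquad m_j(\mu):=\frac{a_j}{SA(\mu)},\qquad\eta_j:=2^{-j}.
$$
Monotonicity of $g$ gives $K_g\le S\le2K_g$. Choose a regularizer $\gamma$ on $\C$ with $\int A\,d\gamma\le1$, and apply Lemma~\ref{l:fix}. The prior~(\ref{eq:pi}) satisfies $\int A\,d\pi\le2$, so the right-hand side of~(\ref{eq:key}) is at most $2\cdot2\cdot2^{1-j}+2^{-j}=9\cdot2^{-j}$. For $n\in I_j$ it follows that
\begin{equation}\label{eq:rate}
r_n(\mu,\nu_\pi)\le L_{I_j}(\mu,\pi)\le9SA(\mu)g(2^{-j})\le18K_gA(\mu)g(\epsilon_n).
\end{equation}

\smallskip\noindent{\em Step 2: the class for the lower bound.}
Let $\X=\{0,1\}^2$ and write $x_t=(s_t,y_t)$. For $j\ge1$ put
$$
n_j:=2\cdot4^j,\qquad M_j:=\min\big\{\tfrac12,\max\{g(2^{-j}),2^{-j}\}\big\}.
$$
Then $M_j\ge2^{-j}$, and $M_j\ge c\,g(2^{-j})$ for some constant $c>0$. Also $2^{-j}/M_j\ge\min\{1,a_j\}$, so $K_g=\infty$ implies
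\begin{equation}\label{eq:div}
\sum_j2^{-j}/M_j=\infty.
\end{equation}
Define $\xi_j^+:=\lambda_{4^{-j}}\otimes\beta$ and $\xi_j^-:=\lambda_{4^{-j}}\otimes\tau_{n_j}$, and let
$$
\xi:=\sum_{j\ge1}2^{-j}\xi_j^-,\qquad\mu_k:=(1-M_k)\xi+M_k\xi_k^+,\qquad\C:=\{\mu_k:k\ge1\}.
$$
By concavity of entropy, $h(\mu_k)\ge M_k\log2$. Under $\xi_i^\pm$, the word $s_{-n_j..-1}$ contains more than two ones if $i<j$, exactly two if $i=j$, and at most one if $i>j$. In the first two cases it determines both $i$ and $s_0$.

\smallskip\noindent{\em Step 3: a good predictor.}
Let $\epsilon_n:=2^{-j}$ for $n_j\le n<n_{j+1}$. For $n<n_1$ let $\epsilon_n:=1$ and forecast uniformly. For $n_j\le n<n_{j+1}$, write $\epsilon=2^{-j}$, use only the last $n_j$ symbols, and forecast $s_0$ and $y_0$ independently, as follows.

If the first coordinate contains at least two ones, predict $s_0$ with certainty. Otherwise give probability $\epsilon$ to $s_0=1$. Under each $\xi_i^\pm$ the expected log-loss on $s_0$ is at most $-\log(1-\epsilon)+4^{-j}\log(1/\epsilon)\le3\epsilon$.

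If the first coordinate shows that $i<j$ and the second has period $n_i$, give probability $1-\epsilon$ to $y_0=y_{-n_i}$. Otherwise forecast $y_0$ uniformly. Under $\xi_i^-$ the expected log-loss on $y_0$ is at most $2\epsilon$ if $i<j$, and is $\log2$ if $i\ge j$. Under $\xi$ it is therefore at most $4\epsilon$. Under $\xi_i^+$ it is $\log2$ if $i\ge j$, and at most $\log2+2^{-(n_j-n_i)}\log(1/\epsilon)\le\log2+\epsilon$ if $i<j$.

Hence the total expected log-loss under $\mu_k$ is at most $M_k\log2+7\epsilon$, and $r_n(\mu_k,\rho)\le7\epsilon_n$ for all $k$ and $n$.

\smallskip\noindent{\em Step 4: every prior is slower.}
Let $\nu=\sum_kw_k\mu_k$ with $w_k\ge0$ and $\sum_kw_k=1$. Then $\nu=w\xi+\sum_kw_kM_k\xi_k^+$ for some $w\ge1/2$. Consider the words of length $n_j$ with exactly two ones in the first coordinate. Their total $\mu_j$-probability is at least $M_j$. Only the components $\xi_j^+$ and $\xi_j^-$ can produce such a word, and they give it the same probability. Given the word, the event $y_0\ne y_{-n_j}$ has probabilities
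$$
p=\frac12\cdot\frac{M_j}{M_j+(1-M_j)2^{-j}}\ge\frac14,\qquad
q=\frac12\cdot\frac{w_jM_j}{w_jM_j+w2^{-j}}\le\theta_j:=2^jw_jM_j
$$
under $\mu_j$ and $\nu$ respectively. The KL divergence between the two forecasts is at least $p\log(1/q)-\log2$, so
$$
\delta_{n_j}(\mu_j,\nu)\ge M_j\Big(\frac14\log\frac1{\theta_j}-\log2\Big).
$$
Since $\sum_j\theta_j2^{-j}/M_j=1$, it follows from~(\ref{eq:div}) that $\liminf_j\theta_j=0$. As $M_j\ge c\,g(\epsilon_{n_j})$, this proves (ii).
\end{proof}

Finally we consider almost sure convergence. Under the hypothesis of Theorem~\ref{th:2}(i), a discrete prior solves Cover's problem: for $g(t)=\sqrt t$, the bound~(\ref{eq:rate}) gives $\sum_jL_{I_j}(\mu,\pi)<\infty$. When there is no rate, the topology of the class matters.

\begin{theorem}\label{th:3}
(i) If $\C\subset\St$ is a countable union of closed sets, then there is a prior $\pi$ on $\C$ such that $\nu_\pi$ solves Cover's problem for $\C$.

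(ii) Over an alphabet of four letters there is a $G_\delta$ class $\C\subset\St$ with the following property. For every prior $\pi$ on $\C$ there is $\mu\in\C$ such that, with $\mu$-probability at least $1/2$, $p_n^{\nu_\pi}$ does not converge to $p_\infty^\mu$.
\end{theorem}

For the class in (ii), as for any class, Cover's problem is solved by the non-Bayesian predictors of \cite{O78,MYG96}. So the counterpart of Theorem~\ref{th:1} with probability~1 is false.

To prove (i) we turn the estimator of \cite{MYG96} into a test. Every stationary measure passes the test on its own data, and forecasts that pass it converge to the right limit. We then find a prior that passes it on the data of every $\mu\in\C$. In (ii) we arrange that, along certain sequences, each loss of a fraction of the prior mass brings a proportional chance of a wrong forecast. These fractions can be made small, but they cannot be made summable.

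\begin{proof}
{\em Step 1: a test.}
Following \cite{MYG96}, let $\ell_0:=1$,
$$
t_k:=\min\{t\ge1:x_{-\ell_{k-1}-t..-1-t}=x_{-\ell_{k-1}..-1}\},\qquad\ell_k:=\ell_{k-1}+t_k .
$$
The $\ell_k$ are stopping times of $(\F_n)$. For every $\nu\in\St$ they are $\nu$-a.s.\ finite by Poincar\'e recurrence, and
\begin{equation}\label{eq:myg}
\nu(x_{-t_k}=a|\F_{\ell_{k-1}})=p^\nu_{\ell_{k-1}}(a).
\end{equation}
This is Lemma~1 of \cite{MYG96}; we recall the argument, which does not need ergodicity. An atom of $\F_{\ell_{k-1}}$ has the form $\{x_{-m..-1}=u\}$. Shift by $t$ its intersection with $\{t_k=t,\ x_{-t}=a\}$. The result is the event that $x_{-m..0}=ua$ and the next occurrence of $u$ comes $t$ steps later. Summing over $t$ gives $\nu(ua)$, which proves~(\ref{eq:myg}).

By~(\ref{eq:myg}),
$$
Z_k^\nu(a):=\sum_{i=1}^ki^{-2/3}\big(\one\{x_{-t_i}=a\}-p^\nu_{\ell_{i-1}}(a)\big)
$$
is a $\nu$-martingale, with second moments at most $\sum_ii^{-4/3}$. Enumerate the triples $(a_l,b_l,b_l')$, $l\ge1$, with $a_l\in\X$ and rational $0<b_l<b_l'<1$. Let $U_l^\nu$ be the number of passages of the $\nu$-martingale $p_n^\nu(a_l)$ from strictly below $b_l$ to strictly above $b_l'$. Put
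$$
T(\nu,x):=\sum_{a\in\X}\sup_kZ_k^\nu(a)^2+\sum_l2^{-l}(b_l'-b_l)U_l^\nu .
$$
By Doob's maximal and upcrossing inequalities, $\E_\nu T(\nu,x)\le c$ for all $\nu\in\St$, where $c$ depends only on $|\X|$.

Suppose that all the $\ell_k$ are finite and $T(\nu,x)<\infty$. Then each sequence $p_n^\nu(a)$ converges, since all the $U_l^\nu$ are finite. Summation by parts gives
$$
\Big|\sum_{i=1}^k\big(\one\{x_{-t_i}=a\}-p^\nu_{\ell_{i-1}}(a)\big)\Big|\le2k^{2/3}\sup_i|Z_i^\nu(a)|.
$$
So the limit of $p_n^\nu(a)$ equals $\lim_k\frac1k\sum_{i\le k}\one\{x_{-t_i}=a\}$, which does not depend on $\nu$. Taking $\nu=\mu$ shows that this limit is $p_\infty^\mu(a)$ $\mu$-a.s. It is therefore enough to find $\pi$ such that $\E_\mu T(\nu_\pi,x)<\infty$ for all $\mu\in\C$.

\smallskip\noindent{\em Step 2: a prior that passes the test.}
We use Ky Fan's inequality \cite{F72}. Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $\Phi:K\times K\to\mathbb R$ be lower semicontinuous in the first argument and concave in the second. If $\Phi(\pi,\pi)\le c$ for all $\pi\in K$, then some $\pi\in K$ has $\sup_{\pi'}\Phi(\pi,\pi')\le c$.

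Write $\C=\bigcup_{k\ge1}\C_k$ with $\C_k$ closed and non-empty, and let $\gamma$ be a regularizer on $\C$ of mass 1. Let $K$ consist of the priors $\gamma+\sum_k2^{-k}\sigma_k$, where $\sigma_k$ is a probability measure on $\C_k$. This set is convex, and it is compact and metrizable in the weak topology. For $M\in\N$ put
$$
\Phi_M(\pi,\pi'):=\E_{\nu_{\pi'}}\min\{M,T(\nu_\pi,x)\}.
$$
This is affine in $\pi'$, since all priors in $K$ have mass 2, and $\Phi_M(\pi,\pi)\le c$. For $\nu_{\pi'}$-almost every $x$, all the words $x_{-n..-1}$ are admissible and all the $\ell_k$ are finite. For such $x$ each $p_n^{\nu_\pi}$ is continuous in $\pi$, so $T(\nu_\pi,x)$ is lower semicontinuous in $\pi$. By Fatou's lemma, so is $\Phi_M$.

Thus the sets $\{\pi\in K:\sup_{\pi'}\Phi_M(\pi,\pi')\le c\}$ are non-empty, closed and decreasing in $M$. Let $\pi$ belong to all of them. For $\mu\in\C_k$, choosing $\pi'$ with $\sigma_k=[\mu]$ and letting $M\to\infty$ gives $\E_\mu T(\nu_\pi,x)\le2^{k+1}c$. This proves (i).

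\smallskip\noindent{\em Step 3: the class for (ii).}
Again write $x_t=(s_t,y_t)\in\{0,1\}^2$. Give the rationals $q\in[0,1]$ positive weights $v_q$ that sum to 1. For irrational $\alpha\in[0,1]$ let $J(q,\alpha)$ be the largest integer $j$ such that $|q-\alpha|<2^{2-j}$, and put
$$
\mu_\alpha:=\frac12\,\lambda_\alpha\otimes\beta+\frac12\sum_qv_q\,\lambda_q\otimes\tau_{2^{J(q,\alpha)}} .
$$
Let $\C$ be the set of these measures. Each $J(q,\cdot)$ is locally constant on the irrationals, so $\alpha\mapsto\mu_\alpha$ is continuous. Its inverse is continuous too, because $\mu_\alpha(s_0=1)-\alpha/2$ is constant. Being homeomorphic to the irrationals, $\C$ is completely metrizable, and hence is a $G_\delta$ set.

Fix a prior $\pi$ on $\C$, regarded as a probability distribution of $\alpha$, and let $\nu=\nu_\pi$. Call a word $u$ {\em bad} if $\nu(u)=0$, or if $\nu(\cdot|u)$ gives probability at least $3/4$ to one of the two values of the second coordinate.

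\smallskip\noindent{\em Step 4: bad words at a rational point.}
Fix a rational $q$ with denominator $k$. We show that $\lambda_q\otimes\beta$-a.s.\ the word $x_{-n..-1}$ is bad for infinitely many $n$.

Two facts about $\lambda_\alpha$ are needed. First, under $\lambda_q$ the sequence depends only on $\lfloor k\omega\rfloor$, so every possible word has probability at least $1/k$. Second, under $\lambda_\alpha$ the number of ones in a word of length $n$ differs from $n\alpha$ by less than 1. So if such a word is possible under both $\lambda_\alpha$ and $\lambda_{\alpha'}$, then $|\alpha-\alpha'|<2/n$.

Put $W_j:=\pi(J(q,\alpha)\ge j)$, $w_j:=W_j-W_{j+1}$ and $\kappa:=v_q/(2k)$. Let $n=2^j+i$ with $0\le i<2^j$. Let $u=x_{-n..-1}$ be a word whose first coordinate is possible under $\lambda_q$ and whose second has period $2^j$. The components of the measures $\mu_\alpha$ that can produce $u$ are of two kinds.
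\begin{itemize}
\item Components $\lambda_{q'}\otimes\tau_{2^{J(q',\alpha)}}$ with $J(q',\alpha)\le j$. Under these, $y_0=y_{-2^j}$ surely. Those with $q'=q$ and $J(q,\alpha)=j$ already contribute at least $\kappa w_j2^{i-n}$ to $\nu(u)$.
\item Components $\lambda_\alpha\otimes\beta$, and components $\lambda_{q'}\otimes\tau_{2^{J(q',\alpha)}}$ with $J(q',\alpha)>j$. Under these, $y_{-n..0}$ is uniformly distributed. In the former case $|q-\alpha|<2/n\le2^{1-j}$. In the latter, $|q-q'|<2^{1-j}$ and $|q'-\alpha|<2^{1-j}$. In both cases $J(q,\alpha)\ge j$, so together they contribute at most $W_j2^{-n}$ to $\nu(u)$.
\end{itemize}
Consequently, $u$ is bad if $\kappa w_j2^i\ge W_j$. Let $i_j$ be the least $i\ge0$ that satisfies this inequality, with $i_j=\infty$ if there is none.

We claim that $\sum_j2^{-i_j}=\infty$. If $W_j=0$ from some $j$ on, then $i_j=0$ from that $j$ on. Otherwise $2^{-i_j}\ge\kappa w_j/(2W_j)$, and $\sum_jw_j/W_j=\infty$ because $W_j\to0$. The series still diverges when restricted to those $j$ for which $i_j<2^j$.

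For each such $j$, consider the event that $y_{-2^j-l}=y_{-l}$ for all $1\le l\le i_j$. It is determined by $y_{-2^{j+1}..-1}$, and its $\beta$-probability given $y_{-2^j..-1}$ is $2^{-i_j}$. These events are therefore independent, and by the Borel-Cantelli lemma infinitely many of them occur. On the $j$th event, the past of length $2^j+i_j$ is a bad word.

\smallskip\noindent{\em Step 5: passing to an irrational point.}
Let $O_N$ be the set of $\alpha\in[0,1]$ such that
$$
(\lambda_\alpha\otimes\beta)\big(x_{-n..-1}\text{ is bad for some }n\ge N\big)>1-1/N .
$$
The event here is open, so its probability is lower semicontinuous in $\alpha$, and $O_N$ is open. By Step~4, $O_N$ contains all the rationals. By Baire's theorem, some irrational $\alpha$ belongs to every $O_N$. For this $\alpha$, bad words occur infinitely often $\lambda_\alpha\otimes\beta$-a.s.

The event that the frequency of ones in $s_{-1},s_{-2},\dots$ equals $\alpha$ belongs to $\F_\infty$. It has probability 1 under $\lambda_\alpha\otimes\beta$ and probability 0 under the other components of $\mu_\alpha$. Hence its $\mu_\alpha$-probability is $1/2$, and on it $p_\infty^{\mu_\alpha}$ gives probability $1/2$ to each value of $y_0$. So almost surely on this event $p_n^\nu$ does not converge to $p_\infty^{\mu_\alpha}$.
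\end{proof}

\section{Discussion}
For stationary processes over a finite alphabet, the cost of being Bayesian depends on what is required of the forecasts. Convergence of the expected error at each step costs nothing. A rate of convergence may cost a logarithmic factor, whose size is given by the integral test of Theorem~\ref{th:2}. Almost sure convergence can be out of reach of every prior, though not when the class is a countable union of closed sets.

The questions of \cite{R09} were asked for arbitrary processes, and we make no claim about non-stationary classes. Stationarity is what makes the forecasts in Lemma~\ref{l:max} a martingale. It would be useful to know for which other classes an inequality of this type holds. Finiteness of the alphabet is used in~(\ref{eq:ref}) and in the construction of nets. Over countable alphabets universal consistency in KL divergence is impossible, but it is possible for weaker losses \cite{MYA97}, and we do not know whether Theorem~\ref{th:1} extends to them. The processes in our two counterexamples are not ergodic, and the prior in Theorem~\ref{th:3}(i) need not be discrete; we have not determined whether these features can be avoided.

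Lastly, the priors come from fixed-point theorems and are not explicit. For concrete classes, such as renewal and hidden Markov processes, it remains to exhibit priors that attain the bounds of Theorem~\ref{th:2}, and to decide whether the logarithmic factor is needed there.

\end{document}
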